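# A Short Proof of Global Convergence for Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu, Tseng, and Wright analyzed methods that solve the elastic-mode formulation of a mathematical program with equilibrium constraints (MPEC) inexactly, with nondecreasing penalty parameters $c_k>0$ and tolerances $\epsilon_k$ such that $c_k\epsilon_k\to0$. They showed that a feasible accumulation point satisfying MPEC-LICQ is C-stationary, and that it is M-stationary if the iterates also satisfy an inexact second-order condition. We give a short proof of these results and of the accompanying results on exact complementarity and finite termination, under the original hypotheses. The multipliers of the subproblems approximately solve one fixed linear system that does not involve the penalty parameter. MPEC-LICQ says precisely that this system has full column rank, so a left inverse gives convergence of the multipliers, with a rate.

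**Key words.** Equilibrium constraints, complementarity constraints, elastic mode, penalty methods, C-stationarity, M-stationarity, strong stationarity.

**AMS subject classifications** 49M37, 65K05, 90C30, 90C33

## 1. Introduction

The subject of this paper is the mathematical program with equilibrium constraints (MPEC)

$$\min_x f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G^Tx\perp H^Tx\ge0. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, and $h:\mathbb R^n\to\mathbb R^q$ are twice continuously differentiable near the points considered. The $n\times m$ matrices $G$ and $H$ consist of $2m$ distinct columns of the identity. We abbreviate

$$a=G^Tx,\qquad b=H^Tx,$$

and write $a^k,b^k$ and $a^*,b^*$ for the values at $x^k$ and $x^*$.

The usual constraint qualifications fail for (1), so it is commonly replaced by a sequence of more regular problems. Scholtes [13] proved C- and M-stationarity results for a regularization scheme, and Hu and Ralph [5] adapted them to a penalty scheme. Inexact subproblem solutions were treated by Anitescu [2] for a class of elastic-mode problems, by Leyffer, López-Calva, and Nocedal [7] for an interior-penalty method, and by Kanzow and Schwartz [6] for relaxation methods. Ramos [11] and Andreani et al. [1] later obtained stationarity results for several methods under weaker constraint qualifications, by way of sequential optimality conditions.

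Anitescu, Tseng, and Wright [3] studied the elastic-mode formulation, in which $c>0$ is a penalty parameter and $\bar\zeta\in[0,\infty)$ is fixed:

$$\mathrm{PF}(c):\quad\begin{aligned}&\min_{x,\zeta}\ f(x)+c\,(\zeta+a^Tb)\quad\text{subject to}\\ &g(x)\ge-\zeta e,\quad -\zeta e\le h(x)\le\zeta e,\quad 0\le\zeta\le\bar\zeta,\quad a\ge0,\quad b\ge0.\end{aligned}\tag{2}$$

Their analysis rests on the C-stationarity theorem [3, Theorem 3], whose proof is long, and it culminates in the algorithmic result [3, Theorem 7]. The difficulty is that the gradient of the penalty term contains the products $c_ka^k$ and $c_kb^k$, which may be unbounded. Can these be controlled without treating each class of indices separately?

We show that they can. Let $\tau$ and $\nu$ be the multipliers of the bounds $a\ge0$ and $b\ge0$. The natural MPEC multiplier estimates are $u=\tau-cb$ and $v=\nu-ca$, and they satisfy

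$$a_iu_i-b_iv_i=a_i\tau_i-b_i\nu_i.$$

The right-hand side is small, and $c$ has disappeared. The cancellation itself is not new: it underlies [3, (14)] and, in exact form, the closest earlier argument we know, that of [7]. Our simplification is to append these relations, for all $i$ at once, to the stationarity equation. The result is a linear system of full column rank, and convergence of the multipliers follows in one step. This step needs no perturbed gradients, no case distinctions, and no normalization and compactness argument.

Section 2 contains the definitions and five elementary inequalities. Subsection 3.1 proves the first-order results [3, Theorem 3 and Corollary 1]. Subsection 3.2 proves the inexact second-order results [3, Theorems 5 and 6]. Subsections 3.3 and 3.4 deduce the results for the two algorithms, [3, Theorems 4 and 7]. No result from the literature is used in the proofs. Section 4 compares the argument with earlier ones and gives two examples.

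Throughout, $e$ is a vector of ones, $\circ$ is the componentwise product, and $\|\cdot\|$ is the Euclidean norm. The columns of $\nabla g$ and $\nabla h$ are the constraint gradients, and $G_i$, $H_i$ are the columns of $G$, $H$.

## 2. Assumptions and Background

The definitions in this section are those of [3]. For the stationarity concepts, see also [9, 12].

### 2.1. Stationarity and Constraint Qualifications for the MPEC

At a feasible point $x^*$ of (1), put

$$I_g=\{i\mid g_i(x^*)=0\},\qquad I_G=\{i\mid a_i^*=0\},\qquad I_H=\{i\mid b_i^*=0\}.$$

Every index $i\in\{1,\dots,m\}$ lies in $I_G\cup I_H$. Those in $I_G\cap I_H$ are called *biactive*. For $y=(\lambda,\mu,u,v)$, the MPEC Lagrangian is

$$L(x,y)=f(x)-\lambda^Tg(x)-\mu^Th(x)-u^TG^Tx-v^TH^Tx.$$

**Definition 1.** A vector $y^*$ is an *MPEC multiplier* at the feasible point $x^*$ if

$$\nabla_xL(x^*,y^*)=0,\qquad\lambda^*\ge0,\qquad g(x^*)\circ\lambda^*=0,\qquad a^*\circ u^*=b^*\circ v^*=0.$$

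The point $x^*$ is *C-stationary* if some MPEC multiplier satisfies $u_i^*v_i^*\ge0$ for all biactive $i$. It is *M-stationary* if that multiplier can be chosen so that also $\max\{u_i^*,v_i^*\}\ge0$ for these $i$. It is *strongly stationary* if the multiplier can be chosen so that $u_i^*\ge0$ and $v_i^*\ge0$ for these $i$.

**Definition 2.** *MPEC-LICQ* holds at $x^*$ if the family

$$\mathcal K=\big(\nabla g_i(x^*),\,i\in I_g;\ \ \nabla h_i(x^*),\,1\le i\le q;\ \ G_i,\,i\in I_G;\ \ H_i,\,i\in I_H\big)$$

is linearly independent. Let $\mathcal K_j$ be the family obtained by replacing $I_G$ and $I_H$ with $I_G\cup\{j\}$ and $I_H\cup\{j\}$. *MPEC-SLICQ* holds if $\mathcal K$ and all of $\mathcal K_1,\dots,\mathcal K_m$ are linearly independent.

Note that $\mathcal K_j=\mathcal K$ when $j$ is biactive.

### 2.2. Inexact Optimality Conditions for PF(c)

The Lagrangian of (2), without the terms for the bounds on $\zeta$, is

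$$\begin{aligned}L_c={}&f(x)+c\,(\zeta+a^Tb)-\lambda^T(g(x)+\zeta e)-(\mu^+)^T(\zeta e-h(x))\\&-(\mu^-)^T(\zeta e+h(x))-\tau^Ta-\nu^Tb.\end{aligned}$$

**Definition 3.** For $\epsilon\ge0$, the pair $(x,\zeta)$ is an *$\epsilon$-first-order point* of $\mathrm{PF}(c)$ if there are nonnegative multipliers $\lambda,\mu^-,\mu^+,\tau,\nu,\pi^-,\pi^+$ with

$$\|\nabla_xL_c\|_\infty\le\epsilon,\tag{3a}$$

$$|c-e^T\lambda-e^T\mu^--e^T\mu^+-\pi^-+\pi^+|\le\epsilon,\tag{3b}$$

$$0\le\zeta\le\bar\zeta,\qquad\zeta\pi^-+(\bar\zeta-\zeta)\pi^+\le\epsilon,\tag{3c}$$

$$g(x)+\zeta e\ge-\epsilon e,\qquad|\lambda^T(g(x)+\zeta e)|\le\epsilon,\tag{3d}$$

$$\zeta e\mp h(x)\ge-\epsilon e,\qquad|(\mu^\pm)^T(\zeta e\mp h(x))|\le\epsilon,\tag{3e}$$

$$a\ge0,\quad b\ge0,\qquad\tau^Ta\le\epsilon,\quad\nu^Tb\le\epsilon.\tag{3f}$$

**Definition 4.** Fix a constant $C\ge0$, the same for all iterates, and let $\delta\ge0$. An $\epsilon$-first-order point is an *$(\epsilon,\delta)$-second-order point* if, with the same multipliers,

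$$z^T\nabla^2_{(x,\zeta)}L_c\,z\ge-C\|z\|^2$$

for every *admissible* $z\in\mathbb R^{n+1}$. Here $z$ is admissible if it is orthogonal to the gradient of each active bound on $a$, $b$, or $\zeta$, and to the gradient of each function $g_i+\zeta$ or $\zeta\pm h_i$ whose absolute value at $(x,\zeta)$ is at most $\delta$. An *exact second-order point* is the case $\epsilon=\delta=C=0$.

### 2.3. Relating the Multipliers of the Elastic Form to the MPEC

To an $\epsilon$-first-order point we attach the MPEC multiplier estimate

$$y=(\lambda,\mu,u,v),\qquad\mu=\mu^--\mu^+,\qquad u=\tau-cb,\qquad v=\nu-ca.\tag{4}$$

**Lemma 1.** *At an $\epsilon$-first-order point of $\mathrm{PF}(c)$, we have for all $i$*

$$\|\nabla_xL(x,y)\|_\infty\le\epsilon,\qquad\lambda^Tg(x)\le\epsilon,\qquad|a_iu_i-b_iv_i|\le\epsilon,\tag{5}$$

$$u_iv_i\ge-2c\epsilon,\tag{6}$$

$$c\zeta\le(4+\bar\zeta)\epsilon-\lambda^Tg(x)-\mu^Th(x).\tag{7}$$

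*Proof.* Since $\nabla_xL(x,y)=\nabla_xL_c$, the first bound in (5) is (3a). The second follows from (3d) and $\zeta e^T\lambda\ge0$. By (3f), both $a_i\tau_i$ and $b_i\nu_i$ lie in $[0,\epsilon]$. The third bound and (6) therefore follow from

$$a_iu_i-b_iv_i=a_i\tau_i-b_i\nu_i,\qquad u_iv_i=\tau_i\nu_i+c^2a_ib_i-c\,(a_i\tau_i+b_i\nu_i).$$

Finally, (3b) gives $c\zeta\le\bar\zeta\epsilon+\zeta\pi^-+\zeta e^T\lambda+\zeta e^T\mu^++\zeta e^T\mu^-$. By (3c)–(3e), the last four terms are at most $\epsilon$, $\epsilon-\lambda^Tg(x)$, $\epsilon+(\mu^+)^Th(x)$, and $\epsilon-(\mu^-)^Th(x)$, respectively. Their sum gives (7). $\square$

## 3. Global Convergence Results

We work with the hypotheses of [3, Theorem 3].

**Assumption 1.** The sequence $\{c_k\}$ is positive and nondecreasing, $\epsilon_k\ge0$, and $c_k\epsilon_k\to0$. Each $(x^k,\zeta_k)$ is an $\epsilon_k$-first-order point of $\mathrm{PF}(c_k)$. Along an infinite index set $\mathcal S$ we have $x^k\to x^*$, where $x^*$ is feasible for (1) and satisfies MPEC-LICQ.

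In particular, $\epsilon_k\to0$. We write $y^k$ for the estimate (4) at iterate $k$. In Subsections 3.1 and 3.2, all limits and all statements about large $k$ refer to $k\in\mathcal S$.

### 3.1. Limits of Inexact First-Order Points

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) There is a unique MPEC multiplier $y^*$ at $x^*$, and $\|y^k-y^*\|=O(\epsilon_k+\|x^k-x^*\|)$.*

*(b) The point $x^*$ is C-stationary. If $\{c_k\}$ is bounded, it is strongly stationary.*

*(c) We have $c_k\zeta_k\to0$ and $c_k(a^k)^Tb^k\to0$. In particular, $\zeta_k\to0$.*

*Proof.* (a) Define a linear map $B$ and a vector $r$ by

$$By=\begin{pmatrix}\nabla g(x^*)\lambda+\nabla h(x^*)\mu+Gu+Hv\\ g(x^*)\circ\lambda\\ a^*\circ u-b^*\circ v\end{pmatrix},\qquad r=\begin{pmatrix}\nabla f(x^*)\\0\\0\end{pmatrix}.$$

Because $a^*\circ b^*=0$, the last block of $By$ vanishes if and only if $a^*\circ u=b^*\circ v=0$. Hence the MPEC multipliers are the solutions of $By=r$ with $\lambda\ge0$, and MPEC-LICQ says exactly that $B$ is injective.

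The first block of $By^k-r$ is $-\nabla_xL(x^*,y^k)$. The second is nonnegative, so its $\ell_1$ norm is $(\lambda^k)^Tg(x^*)$. The third has entries $a_i^*u_i^k-b_i^*v_i^k$. These are the three quantities bounded in (5), with $x^*$ in place of $x^k$. Each is affine in $y^k$, with coefficients that are continuously differentiable in $x$. So there is a constant $\kappa$ such that, for large $k$,

$$\|By^k-r\|\le\kappa\rho_k\,(1+\|y^k\|),\qquad\text{where }\rho_k=\epsilon_k+\|x^k-x^*\|\to0.\tag{8}$$

Let $N$ be a left inverse of $B$ and put $y^*=Nr$. Then

$$\|y^k-y^*\|=\|N(By^k-r)\|\le\kappa\|N\|\rho_k\,\big(1+\|y^*\|+\|y^k-y^*\|\big).$$

Once $\kappa\|N\|\rho_k\le\frac12$, the last term can be absorbed on the left, giving $\|y^k-y^*\|=O(\rho_k)$. In the limit, (8) yields $By^*=r$, and $\lambda^*\ge0$ because $\lambda^k\ge0$.

(b) By (6) and $c_k\epsilon_k\to0$, we have $u_i^*v_i^*\ge0$ for all $i$. If $\{c_k\}$ is bounded and $i$ is biactive, then $u_i^k\ge-c_kb_i^k\to0$ and $v_i^k\ge-c_ka_i^k\to0$.

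(c) The right-hand side of (7) tends to $-(\lambda^*)^Tg(x^*)-(\mu^*)^Th(x^*)=0$. Also,

$$0\le c_k(a^k)^Tb^k=(\tau^k-u^k)^Ta^k\le\epsilon_k-(u^k)^Ta^k\to-(u^*)^Ta^*=0.\qquad\square$$

Part (c) contains all four limits of [3, Corollary 1]. For example, if $b_i^*>0$, then $c_ka_i^kb_i^k\to0$ gives $c_ka_i^k\to0$.

### 3.2. Limits of Inexact Second-Order Points

The penalty term has negative curvature along a direction that increases $a_j$ and decreases $b_j$. We use the test direction of [3, (29), (32)], in a form that covers both of its uses there.

**Lemma 2.** *Let Assumption 1 hold, and let each $(x^k,\zeta_k)$ be an $(\epsilon_k,\delta_k)$-second-order point, with $\delta_k\to0$. If $\mathcal K_j$ is linearly independent, there is a number $\gamma_j$, depending only on the problem, $x^*$, and $C$, such that $a_j^kb_j^k=0$ for all large $k$ with $c_k\ge\gamma_j$.*

*Proof.* Let $A(x)$ be the matrix whose columns are the members of $\mathcal K_j$, with the gradients evaluated at $x$. Let $w$ have entry $1$ in the position of $G_j$, entry $-1$ in the position of $H_j$, and zeros elsewhere. Then

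$$d(x)=A(x)\big(A(x)^TA(x)\big)^{-1}w$$

is defined and continuous near $x^*$, and $A(x)^Td(x)=w$. Write $d^k=d(x^k)$. Since every $i\ne j$ lies in $I_G\cup I_H$, we have $(G^Td^k)^T(H^Td^k)=-1$.

For large $k$, we have $g_i(x^k)+\zeta_k>\delta_k$ for $i\notin I_g$, $a_i^k>0$ for $i\notin I_G$, and $b_i^k>0$ for $i\notin I_H$. If also $a_j^kb_j^k>0$, then neither bound of pair $j$ is active, so $z=(d^k,0)$ is admissible. Since $\nabla^2_{xx}L_c=\nabla^2_{xx}L+c\,(GH^T+HG^T)$, Definition 4 then gives

$$2c_k\le(d^k)^T\big[\nabla^2_{xx}L(x^k,y^k)+CI\big]d^k.$$

By Theorem 1(a), the right-hand side converges to $d(x^*)^T[\nabla^2_{xx}L(x^*,y^*)+CI]\,d(x^*)$. Any $\gamma_j$ greater than half this limit has the required property. $\square$

**Theorem 2.** *Let Assumption 1 hold, and let each $(x^k,\zeta_k)$ be an $(\epsilon_k,\delta_k)$-second-order point, with $\delta_k\to0$.*

*(a) The point $x^*$ is M-stationary. If $\{c_k\}$ is bounded, it is strongly stationary.*

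*(b) Suppose that MPEC-SLICQ holds at $x^*$, or that $(\tau^k)^Ta^k=(\nu^k)^Tb^k=0$ for all $k$. Then there is a threshold $c^*$, depending only on the problem, $x^*$, and $C$, such that $(a^k)^Tb^k=0$ for all large $k\in\mathcal S$ with $c_k\ge c^*$.*

*Proof.* (a) By Theorem 1(b), $x^*$ is C-stationary with multiplier $y^*$, and only the case $c_k\to\infty$ remains. For biactive $j$ and large $k$, Lemma 2 gives $b_j^k=0$ or $a_j^k=0$. By (4), $u_j^k=\tau_j^k\ge0$ or $v_j^k=\nu_j^k\ge0$. Hence $\max\{u_j^*,v_j^*\}\ge0$.

(b) It suffices to find a threshold for each $j$ and take the largest. Lemma 2 supplies one for every biactive $j$, and for every $j$ under MPEC-SLICQ. In the remaining case, $(\tau^k)^Ta^k=(\nu^k)^Tb^k=0$ and, by symmetry, we may suppose that $b_j^*>0$. Choose $\gamma_j$ with $u_j^*+\gamma_jb_j^*>0$. For large $k$ with $c_k\ge\gamma_j$,

$$\tau_j^k=u_j^k+c_kb_j^k\ge u_j^k+\gamma_jb_j^k>0,$$

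and so $a_j^k=0$. $\square$

Part (a) does not need the lower bound on $c_k$ that is assumed in [3, Theorem 5].

### 3.3. Finite Termination with Exact Second-Order Points

Algorithm Elastic-Exact of [3] takes a positive sequence $c_k\uparrow\infty$ and computes an exact second-order point $(x^k,\zeta_k)$ of each $\mathrm{PF}(c_k)$. It stops as soon as $\zeta_k=0$ and $(a^k)^Tb^k=0$.

**Theorem 3.** *If Algorithm Elastic-Exact stops, its last iterate is strongly stationary for (1). If it does not stop, then no accumulation point of $\{x^k\}$ is a feasible point of (1) at which MPEC-LICQ holds.*

*Proof.* At a stopping iterate, (3) with $\epsilon=\zeta=0$ shows that $x$ is feasible and that $g(x)\circ\lambda=a\circ\tau=b\circ\nu=0$. Since $a\circ b=0$, the vector $y$ in (4) is an MPEC multiplier. At biactive indices, $u_i=\tau_i\ge0$ and $v_i=\nu_i\ge0$.

Suppose that the algorithm runs forever and has a feasible accumulation point satisfying MPEC-LICQ. Then Assumption 1 holds with $\epsilon_k=0$, and (3f) and Theorem 2(b) give $(a^k)^Tb^k=0$ for large $k\in\mathcal S$. Combining (7) with (3d) and (3e), we also get

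$$c_k\zeta_k\le\big(\|\lambda^k\|_1+\|\mu^k\|_1\big)\,\zeta_k.$$

Along $\mathcal S$ the factor in parentheses converges, while $c_k\to\infty$. So $\zeta_k=0$ for large $k\in\mathcal S$, and the algorithm would have stopped. $\square$

### 3.4. An Algorithm with Inexact Subproblem Solutions

Put $\theta_k=\zeta_k+(a^k)^Tb^k$. Algorithm Elastic-Inexact of [3] starts from $c_0>0$ and $\epsilon_0>0$. It uses constants $M_\epsilon>M_c>1$ and positive sequences $\delta_k\to0$ and $\omega_k\to0$. Iteration $k$ consists of three steps.

1. Compute an $(\epsilon_k,\delta_k)$-second-order point $(x^k,\zeta_k)$ of $\mathrm{PF}(c_k)$.
2. Put $c_{k+1}=M_cc_k$ if $\theta_k\ge\omega_k$, and $c_{k+1}=c_k$ otherwise.
3. Pick $\epsilon_{k+1}\in(0,\epsilon_k/M_\epsilon]$.

**Theorem 4.** *For the iterates of Algorithm Elastic-Inexact, suppose that $f(x^k)$ is bounded below and $f(x^k)+c_k\theta_k$ is bounded above. Then every accumulation point $x^*$ of $\{x^k\}$ is feasible for (1). If MPEC-LICQ holds at $x^*$, then Theorems 1 and 2 apply to every subsequence converging to $x^*$. In particular, $x^*$ is then M-stationary, and it is strongly stationary if $\{c_k\}$ is bounded.*

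*Proof.* The updates give $c_k\epsilon_k\le(M_c/M_\epsilon)^kc_0\epsilon_0\to0$. If $\{c_k\}$ is bounded, it is increased only finitely often, so $\theta_k<\omega_k$ eventually. Otherwise $c_k\to\infty$, while $c_k\theta_k$ is bounded by hypothesis. In both cases $\theta_k\to0$, and passing to the limit in (3d)–(3f) shows that $x^*$ is feasible. With MPEC-LICQ, Assumption 1 holds. $\square$

## 4. Discussion and Examples

### 4.1. Comparison with Earlier Proofs

The proof of [3, Theorem 3] draws on [2, 13]. It splits the complementarity indices into three classes and absorbs the unwanted penalty terms into perturbed gradients. It treats the inactive inequalities by a second perturbation, with two cases according to the size of $\lambda^k$. It then applies a lemma on convergent sequences of matrices. Separate arguments by contradiction give $\zeta_k\to0$ and the limits in [3, Corollary 1]. Estimate (8) replaces both perturbations and the matrix lemma. The contradiction arguments are replaced by the two inequalities in the proof of Theorem 1(c).

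The interior-penalty analysis of [7] is still the reference for current implementations [10, Section 4.5]. There $a_i\tau_i$ and $b_i\nu_i$ both equal the barrier parameter, so that $a_iu_i=b_iv_i$ exactly. As we recall that proof, it normalizes the multipliers, extracts a convergent subsequence, and shows that the inactive components vanish. It then uses MPEC-LICQ to obtain boundedness and passes to the limit again. The same scheme is carried out for a different penalty function in [8, Theorem 2]. Our argument dispenses with these stages. It also allows the two products to differ, and it gives the rate in Theorem 1(a).

Several ingredients are borrowed. The substitution (4), the product estimate (6), the test direction in Lemma 2, the argument $\tau_j^k>0$ in Theorem 2(b), and the feasibility argument in Theorem 4 all come from [3]. Expressing linear independence as injectivity, by appending the rows $g\circ\lambda$, is a familiar device from multiplier estimation in nonlinear programming; see Glad and Polak [4]. Our contribution is to combine that device with the rows $a\circ u-b\circ v$. The argument uses MPEC-LICQ in an essential way and does not recover the results of [1, 11] under weaker constraint qualifications.

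### 4.2. Examples

In both examples $a=x_1$, $b=x_2$, and $1\le c_k\uparrow\infty$. We take $\zeta_k=0$, and multipliers that are not mentioned are zero. The first example shows that $c_k\epsilon_k\to0$ cannot be weakened to $\epsilon_k\to0$ in the stationarity results.

*Example 1.* Minimize $x_1-x_2$ subject to $0\le x_1\perp x_2\ge0$. With $\tau^k=1$ and $\pi^-=c_k$, the point $x^k=(1/c_k,0)$ satisfies (3) for $\epsilon_k=1/c_k$. Admissible directions change only $x_1$ and have zero curvature, so Definition 4 holds as well. The limit $(0,0)$ satisfies MPEC-LICQ. Its unique multiplier is $(u^*,v^*)=(1,-1)$, so it is not C-stationary.

The second example shows that the additional hypothesis in Theorem 2(b) cannot be omitted.

*Example 2.* Take $f=0$ and the constraints $h(x)=x_2-1=0$ and $0\le x_1\perp x_2\ge0$. With $\tau^k=c_k$, $\mu^-=c_k^{-2}$, and $\pi^-=c_k-c_k^{-2}$, the point $x^k=(c_k^{-3},1)$ satisfies (3) for $\epsilon_k=c_k^{-2}$. Again, admissible directions change only $x_1$ and have zero curvature. Assumption 1 holds with $x^*=(0,1)$, yet $a^kb^k>0$ for every $k$.
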